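\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vopt}{\mathrm{expvar}^{opt}}
\newcommand{\vmin}{\mathrm{expvar}^{min}}
\newcommand{\vdet}{\mathrm{expvar}^{det}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}

\title{Explained variance of correlated components:\\ a uniqueness theorem and the price of diminishing returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse PCA produces correlated components, and several formulas compete to measure the variance they explain. Chavent and Chavent listed conditions that such a formula should meet, and three of their six candidates pass. We study all possible functions of the components at once. Those which are compatible with PCA, and never decrease when a component or an observation is added, lie between two explicit extremes. The worst ratio of these extremes for $m$ components is $(16/\pi^2+o(1))\ln^2m$. Exactly one of these definitions keeps its rankings when the data are crossed with a common factor: the optimal projected explained variance. We then ask for an explained variance that can be divided into shares which never increase when a component is added, as is the case for every submodular definition. If such a definition is exact on uncorrelated components and grows with the set of components, then for every $\alpha<1/2$ it reports, on some data, more than $m^{\alpha}$ times the total variance. A log-determinant definition shows that the exponent $1/2$ is exact.
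\end{abstract}

\noindent\textbf{Keywords:} PCA, sparsity, explained variance, axiomatic characterization, restricted invertibility, submodularity.

\section{Introduction}

Principal Component Analysis (PCA) and its sparse variants replace an $n\times p$ data matrix $A$ by $m$ components $Y=AZ$, where the loading matrix $Z$ has unit norm columns. The quality of the result is reported as an explained variance. For orthogonal components this is $\|Y\|_F^2$. For correlated components the same sum counts their common part several times, and a correction has to be chosen.

Two corrections are in common use: the \emph{adjusted variance} of Zou, Hastie and Tibshirani \cite{ZHT} and the \emph{total variance} of Shen and Huang \cite{SH}. Chavent and Chavent \cite{CC} added four more, and tested all six against three necessary conditions. Three definitions pass, among them the \emph{optimal projected explained variance}
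\begin{equation}\label{opt}
\vopt(Y)=\max_{X^TX=I_m}\ \sum_{j=1}^m\langle y_j,x_j\rangle^2 ,
\end{equation}
which they recommend for its convenience in block PCA. They also observe, on simulations with $m=4$, that the definitions rank sets of components in nearly the same way. Their work leaves open whether any principle determines the definition, and how much the choice can matter. We answer both questions, and measure the cost of a further property that one would like to have.

\begin{itemize}
\item[-] \emph{The definition is determined.} Require that the explained variance does not decrease when a component or an observation is added, and that no ranking is reversed when the data are crossed with a common factor. Then \eqref{opt} is the only possibility (Theorem \ref{unique}).
\item[-] \emph{Without the ranking requirement, the ambiguity is known.} The largest ratio between two definitions on $m$ components is $(16/\pi^2+o(1))\ln^2m$ (Theorem \ref{size}).
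\item[-] \emph{Diminishing returns have a polynomial price.} A definition which grows with the set of components, and whose individual shares never grow, must report proportions of explained variance as large as $m^{1/2-o(1)}$. The exponent is best possible (Theorem \ref{price}).
\end{itemize}

Several tools come from other fields. Formula \eqref{opt} is also the optimal success probability for discriminating pure quantum states, and its dual form is due to Holevo \cite{H} and to Yuen, Kennedy and Lax \cite{YKL}. The closest work to Theorem \ref{size} is that of Nikolov, Talwar and Zhang \cite{NTZ,NT}, who used restricted invertibility to compare enclosing ellipsoids with well conditioned subsets. The order $\ln^2m$ of our upper bound is essentially theirs. We obtain the constant from an estimate of Marcus, Spielman and Srivastava \cite{MSS}, and construct a matching example. Tensor powers were used in a similar spirit by Aubrun and Nechita \cite{AN} to characterize the $\ell^p$ norms.

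The log-determinant is a classical submodular criterion for selecting columns (see \cite{IS}), whereas the variance explained in a regression is not submodular \cite{DK}. Theorem \ref{price} concerns all criteria at once, and we know of no earlier bound of this kind for explained variance. Bounding shares by the symmetry of a random configuration is a method of Immorlica, Mahdian and Mirrokni \cite{IMM}. The new ingredient is a sequence of random rotations in spaces whose dimension is squared at each step.

Section \ref{s2} states the conditions, and Section \ref{s3} identifies the largest and smallest definitions that meet them. Section \ref{s4} compares their sizes and proves uniqueness. Section \ref{s5} treats shares and diminishing returns. The longer proofs are in the Appendix.

\section{Conditions on the variance explained by correlated components}\label{s2}

As in \cite{CC}, variances are sums of squares and the components $Y=[y_1\dots y_m]$ are linearly independent. Their Gram matrix $G=Y^TY$ is therefore positive definite. We write $G_S$ for the Gram matrix of the components with index in $S$, kept in their original order, and $\preceq$ for the positive semidefinite order.

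A \emph{definition} is a Borel function $v\ge0$ on positive definite matrices of all sizes, and we write $v(Y)=v(G)$. The three projected variances retained in \cite{CC} are of this form. The three definitions rejected there depend on the loadings as well, and are not considered here. The conditions of \cite{CC} read as follows.

\begin{itemize}
\item \textbf{Condition 1}: $v(G)=\tr G$ when $G$ is diagonal. This is exactness on the solution of PCA, since orthogonal components $Y$ are the principal components of $A=Y$, taken in some order.
\item \textbf{Condition 2}: $v(AZ)\le\sigma_1^2+\dots+\sigma_m^2$ for all $A$ and all unit norm loadings $Z$, where $\sigma_1\ge\sigma_2\ge\dots$ are the singular values of $A$.
\item \textbf{Condition 3}: $v(G)\le\tr G$, with equality only when $G$ is diagonal.
\end{itemize}

These conditions give no lower bound for correlated components. For instance they allow $v(G)=0$ for every non diagonal $G$. We add two conditions which relate different sets of components.

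\begin{itemize}
\item \textbf{Condition 4}: adding components does not decrease the explained variance, that is, $v(G_S)\le v(G)$.
\item \textbf{Condition 5}: adding an observation, which is a row $a^T$ of $Y$, does not decrease the explained variance, that is, $v(G)\le v(G+aa^T)$.
\end{itemize}

By iteration, Condition 5 means that $G\preceq G'$ implies $v(G)\le v(G')$. Centering plays no role: one may add the two rows $\pm a^T/\sqrt2$ in place of $a^T$, and any data matrix can be mapped isometrically to a centered one.

A definition satisfying Conditions 1, 2, 4 and 5 will be called a \emph{monotone explained variance}. We shall see that it satisfies Condition 3 automatically.

\section{Largest and smallest explained variances}\label{s3}

\subsection{Optimal projected explained variance}

For weights $w_j\ge0$ we set $\Sigma_w=\sum_jw_jy_jy_j^T$. The first part of the next lemma is the known duality \cite{H,YKL}, in a form close to that of \cite{NT}.

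\begin{Lemma}[Optimal projected explained variance]\label{dual}
One has
\begin{equation}\label{duality}
\vopt(Y)=\max_{w\ge0,\ \sum w_j=1}\big(\tr\Sigma_w^{1/2}\big)^2
=\min\{\tr K:\ K\succeq y_jy_j^T\text{ for all }j\}.
\end{equation}
Moreover:
\begin{itemize}
\item[-] every $G$ is the Gram matrix of components $AZ$ with unit norm loadings and $\|A\|_F^2=\vopt(G)$;
\item[-] Condition 2 is equivalent to $v\le\vopt$;
\item[-] $\vopt$ is a monotone explained variance, it satisfies Condition 3, and
\begin{equation}\label{mult}
\vopt(G\otimes T)=\vopt(G)\,\vopt(T).
\end{equation}
\end{itemize}
\end{Lemma}

A proof is given in Section \ref{pdual} of the Appendix.

\subsection{Minimal explained variance}

At the other extreme, one can discard components and observations until what remains is uncorrelated, and count only that. This leads to the \emph{minimal explained variance}
\begin{equation}\label{min}
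\vmin(G)=\max\{\tr D:\ S\neq\emptyset,\ D\text{ diagonal},\ 0\preceq D\preceq G_S\}.
\end{equation}

\begin{Lemma}[Minimal explained variance]\label{sandwich}
The function $\vmin$ is a monotone explained variance. Every monotone explained variance $v$ satisfies Condition 3 and
\[
\vmin\le v\le\vopt .
\]
\end{Lemma}

\begin{proof}
In \eqref{min} we may shrink $S$ so that $D$ is positive definite. Conditions 4, 5 and 1 then give $v(G)\ge v(G_S)\ge v(D)=\tr D$. The upper bound and Condition 3 follow from Lemma \ref{dual}. Finally, $\vmin$ satisfies Conditions 1, 4 and 5 by construction. It satisfies Condition 2 because the lower bound applies to $v=\vopt$.
\end{proof}

\section{Comparison of the monotone explained variances}\label{s4}

\subsection{Size}

\begin{Theorem}\label{size}
For every set of $m$ components,
\begin{equation}\label{log2}
\vopt(G)\le\frac{16}{\pi^2}\Big(\ln m+\frac32\Big)^2\,\vmin(G).
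\end{equation}
The constant is best possible: as $m\to\infty$,
\begin{equation}\label{sharp}
\sup_{G\in\R^{m\times m},\ G\succ0}\ \frac{\vopt(G)}{\vmin(G)}=\Big(\frac{16}{\pi^2}+o(1)\Big)\ln^2m .
\end{equation}
\end{Theorem}

The proof is in Sections \ref{pupper} and \ref{plower}. The extremal examples are inverse Wishart matrices. A large ratio requires contributions from many scales, and the usual QR computation detects this.

\begin{Proposition}\label{pivots}
Let $r_1\ge\dots\ge r_m$ be the diagonal of $R$ in the QR decomposition of $Y$, where the residual of largest norm is selected at each step. Every monotone explained variance satisfies
\[
\frac1{67}\max_k\,k\,r_k^2\ \le\ v(Y)\ \le\ 4\Big(\sum_{k=1}^m\frac{r_k}{\sqrt k}\Big)^2 .
\]
\end{Proposition}

The proof is in Section \ref{pupper}. Suppose for example that $r_k^2$ is within constant factors of $k^{-\theta}$. Both bounds are then of order $m^{1-\theta}$ if $\theta<1$, and of order $1$ if $\theta>1$. Among power laws, only the decay $1/k$ allows the definitions to disagree by an unbounded factor.

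\subsection{Ranking properties}

Explained variances serve to rank sets of components. Suppose that the data $A$ are crossed with a second factor $B$, as in a separable space--time model. The data become $A\otimes B$. If the same loadings $Z'$ are always used for $B$, the Gram matrix $G$ becomes $G\otimes T$, where $T$ is the Gram matrix of $BZ'$. A factor common to both candidates should not reverse their ranking.

\begin{itemize}
\item \textbf{Condition 6}: if $v(G)<v(G')$, then $v(G\otimes T)\le v(G'\otimes T)$ for every positive definite $T$.
\end{itemize}

This holds for every definition which is multiplicative in the sense of \eqref{mult}.

\begin{Theorem}[Uniqueness]\label{unique}
The optimal projected explained variance is the only definition which satisfies Conditions 1, 2, 4, 5 and 6.
\end{Theorem}

\begin{proof}
By Lemma \ref{dual}, $\vopt$ satisfies these conditions, and any $v$ which satisfies them is at most $\vopt$. Fix $G$ of size $m$ and a number $c>v(G)$. The $1\times1$ matrix $[c]$ has $v([c])=c$. For $0\le i<N$, Condition 6 with $G'=[c]$ and $T=c^iG^{\otimes(N-1-i)}$ gives
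\[
v\big(c^iG^{\otimes(N-i)}\big)\le v\big(c^{i+1}G^{\otimes(N-1-i)}\big).
\]
Hence $v(G^{\otimes N})\le v([c^N])=c^N$. The matrix $G^{\otimes N}$ has size $m^N$, so \eqref{mult}, \eqref{log2} and Lemma \ref{sandwich} give
\[
\vopt(G)^N\le\frac{16}{\pi^2}\Big(N\ln m+\frac32\Big)^2c^N .
\]
Taking $N$-th roots and letting $N\to\infty$ yields $\vopt(G)\le c$. Now let $c$ decrease to $v(G)$.
\end{proof}

None of the five conditions can be dropped. Each of the following definitions violates exactly one of them.

\begin{itemize}
\item[-] The largest variance $\max_jG_{jj}$ violates Condition 1.
\item[-] The sum of the variances $\tr G$ violates Condition 2.
\item[-] The adjusted variance computed in the given order, and the polar variance $\sum_j(G^{1/2})_{jj}^2$ of \cite{CC}, violate Condition 4. Take $y_1=e_1/2$ and $y_2=e_1+\eta e_2$. As $\eta\to0$ their values tend to $1/4$ and $17/20$, while $y_2$ alone explains more than $1$. Both definitions are multiplicative. Both satisfy Condition 5, because Schur complements and the square root are monotone for $\preceq$.
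\item[-] The weighted Lov\'asz number of the graph of correlated pairs violates Condition 5. It is the maximum of $\sum_jG_{jj}\langle c,b_j\rangle^2$ over unit vectors $c,b_j$ such that $b_j\perp b_k$ whenever $j\ne k$ and $G_{jk}\neq0$. It equals $1+\eta$ at $I_2+\eta\mathbf{1}\mathbf{1}^T$ for $\eta>0$, and it is multiplicative \cite{K}. For Condition 2, apply \eqref{opt} to the components $y_j\otimes c$ and the orthonormal vectors $y_j\otimes b_j/\|y_j\|$.
\item[-] The minimal explained variance violates Condition 6, by \eqref{sharp} and Theorem \ref{unique}.
\end{itemize}

\section{Sharing the explained variance among the components}\label{s5}

The output of a PCA also attributes a share of the explained variance to each component. A new component can make the others more redundant, so one expects that it does not increase their shares.

\begin{itemize}
\item \textbf{Condition 7}: there are Borel functions $v_j$ such that $\sum_jv_j(G)=v(G)$ and, for $j\in S$, the share of component $j$ in $G$ is at most its share in $G_S$.
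\end{itemize}

In cooperative game theory this is called population monotonicity \cite{S}. The adjusted variance in the given order satisfies it, with the squared Gram--Schmidt residuals as shares, but violates Condition 4.

Condition 7 also holds for every definition with \emph{diminishing returns}, that is, such that $S\mapsto v(G_S)$ is submodular, with value $0$ at $S=\emptyset$. The shares are then the increments $v(G_{\{1,\dots,j\}})-v(G_{\{1,\dots,j-1\}})$. Together with Condition 4, diminishing returns would guarantee that greedy selection of sparse components reaches a fraction $1-1/e$ of the optimum \cite{NWF}.

We now keep Conditions 1, 4 and 7, and ask how close one can come to Condition 2. The sum $\tr G$ satisfies these three conditions, but can be almost $m\|A\|_F^2$.

\subsection{Determinantal explained variance}

Let $\Gamma$ be the correlation matrix of the components, and let $S(t)=\{j:G_{jj}>t\}$. We define the \emph{determinantal explained variance} by
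\[
\vdet(G)=\int_0^\infty\log_2\det\big(I+\Gamma_{S(t)}\big)\,dt .
\]

\begin{Lemma}[Determinantal explained variance]\label{det}
The definition $\vdet$ has diminishing returns and satisfies Conditions 1, 3, 4 and 7. Moreover, for unit norm loadings,
\[
\vdet(AZ)\le3\sqrt m\ \vopt(AZ)\le3\sqrt m\,(\sigma_1^2+\dots+\sigma_m^2).
\]
\end{Lemma}

\begin{proof}
By Hadamard's inequality the integrand is at most $|S(t)|$, with equality exactly when $\Gamma_{S(t)}=I$. Since $\int_0^\infty|S(t)|\,dt=\tr G$, Conditions 1 and 3 follow.

The increments of $S\mapsto\log\det(I+\Gamma_S)$ are logarithms of Schur complements in $I+\Gamma\succeq I$. They are nonnegative, and they decrease as $S$ grows. Intersecting with $S(t)$ and integrating preserves both properties. This gives Condition 4 and diminishing returns.

Write $\|\cdot\|_*$ for the sum of the singular values. From $\ln(1+x)\le\sqrt x$ and \eqref{duality} with uniform weights,
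\[
\ln\det(I+\Gamma_{S(t)})\le\tr\Gamma_{S(t)}^{1/2}\le t^{-1/2}\|Y\|_*\le\big(m\,\vopt(G)/t\big)^{1/2}.
\]
The set $S(t)$ is empty for $t\ge\vopt(G)$. Integrating up to that value gives the bound, since $2/\ln2<3$.
\end{proof}

\subsection{The price of sharing}

The exponent in Lemma \ref{det} cannot be improved by any other definition.

\begin{Theorem}\label{price}
Let $v$ satisfy Conditions 1, 4 and 7, and let $\alpha<1/2$. For infinitely many $m$ there are a data matrix $A$ and $m$ unit norm loadings $Z$ such that
\[
v(AZ)>m^{\alpha}\,\|A\|_F^2 .
\]
The components can be taken to have equal variances.
\end{Theorem}

The proof is in Section \ref{pprice}. It starts from many orthonormal components, and surrounds each of them with successive layers of random components. Each layer makes the shares in the previous layer negligible, and the last layers together have a small optimal projected variance. The exponent $1/2$ comes from comparing two growth rates. From one layer to the next, the correlation with the initial component is roughly squared, whereas the number of components is raised to the power $1/(1-\alpha)$.

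Since the variances are equal, the theorem also applies to measures of the effective number of standardized variables. Among the nondecreasing submodular functions of a correlation matrix which count uncorrelated variables exactly, $\log_2\det(I+\Gamma)$ overstates $\vopt$ by the smallest possible power of $m$.

\section{Conclusion}

We have considered all definitions of explained variance which depend on the components only. Compatibility with PCA and monotonicity confine them to an interval whose worst relative width is $(16/\pi^2+o(1))\ln^2m$. Consistency of rankings then leaves a single definition, the optimal projected explained variance recommended in \cite{CC}.

This definition has no diminishing returns, and cannot be divided into shares satisfying Condition 7. Any substitute which satisfies Conditions 1, 4 and 7 overstates the explained variance by a power of $m$, and the best power is $1/2$. Theorem \ref{price} determines this exponent along an infinite sequence of values of $m$. It does not give the best factor for each fixed $m$.

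\section{Appendix}

\subsection{Restricted invertibility and random matrices}

We use the following estimate from \cite{MSS}.

\begin{Theorem}[Marcus, Spielman, Srivastava]\label{mss}
Let $w_j\ge0$ with $\sum_jw_j=1$, let $\kappa>0$, and set
\[
d(\kappa)=\tr\,\Sigma_w(\Sigma_w+\kappa I)^{-1}.
\]
For every integer $k$ with $1\le k<d(\kappa)$, there is a set $S$ of size $k$ such that $G_S\succeq\kappa\,(d(\kappa)-k)\,I$.
\end{Theorem}

In the numbering of the arXiv version of \cite{MSS}, this is the first bound in the proof of Theorem 4.4, combined with Theorems 2.6 and 2.7. Rational weights are obtained by repeating vectors, and general weights by continuity.

We also use three classical facts.
\begin{itemize}
\item[(a)] Let $G^{-1}$ be a standard Wishart matrix of size $m$ with $m+q$ degrees of freedom, and let $|S|=k$. Then $(G_S)^{-1}$ is standard Wishart of size $k$ with $k+q$ degrees of freedom. Its determinant is distributed as a product of independent variables $\chi^2_{q+1},\dots,\chi^2_{q+k}$ \cite[Section 3.2]{Mu}.
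\item[(b)] Let $\Xi$ be a $k\times k$ standard Gaussian matrix. The mean empirical law of the singular values of $\Xi/\sqrt k$ converges weakly to the density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$ \cite{MP}.
\item[(c)] Let $F$ be $\Lambda$-Lipschitz for the Frobenius norm. The probability that $F\le\E F-t$ is at most $e^{-t^2/(2\Lambda^2)}$ for a standard Gaussian matrix \cite{Le}, and at most $e^{-(k-2)t^2/(24\Lambda^2)}$ for a uniform element of $SO(k)$ \cite[Theorem 5.17]{Me}.
\end{itemize}

\subsection{Proof of Lemma \ref{dual}}\label{pdual}

For fixed $X$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_j\langle y_j,x_j\rangle^2\Big)^{1/2}=\max_{w\ge0,\ \sum w_j=1}\ \sum_j\sqrt{w_j}\,|\langle y_j,x_j\rangle| .
\]
The maximum of the last sum over $X$ is $\|Y\diag(\sqrt w)\|_*=\tr\Sigma_w^{1/2}$. This proves the first equality in \eqref{duality}, and shows that $\vopt$ depends on $G$ only.

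If $K\succeq y_jy_j^T$ for all $j$, then
\begin{equation}\label{weak}
\sum_j\langle y_j,x_j\rangle^2\le\tr X^TKX\le\tr K .
\end{equation}
To attain this bound, we work in the span of $Y$, so that $Y$ is square and invertible. Let
\[
\Phi(w)=2\tr\Sigma_w^{1/2}-\sum_jw_j .
\]
Optimizing first over the scale of $w$ shows that $\Phi$ attains on $\{w\ge0\}$ the maximum value $\vopt(Y)$.

At a maximizer all the weights are positive. Indeed, if $w_j=0$, then $y_j$ is at some distance $\delta>0$ from the range of $\Sigma_w$. Choosing $x_j$ orthogonal to this range shows that a weight $w_j=t$ increases $\Phi$ by at least $2\delta\sqrt t-t$, which is positive for small $t$.

The gradient of $\Phi$ therefore vanishes at the maximizer. With $K=\Sigma_w^{1/2}$, this reads $y_j^TK^{-1}y_j=1$ for all $j$. Hence $K\succeq y_jy_j^T$ and
\[
\tr K=\tr K^{-1}\Sigma_w=\sum_jw_j,\qquad\text{so that}\qquad\tr K=\Phi(w)=\vopt(Y).
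\]
This proves \eqref{duality}.

The matrix $A=K^{1/2}$ and the unit vectors $z_j=K^{-1/2}y_j$ satisfy $AZ=Y$ and $\|A\|_F^2=\vopt(Y)$. So Condition 2 implies $v\le\vopt$. Conversely, if $Y=AZ$ with unit norm loadings, then $AA^T\succeq y_jy_j^T$. The first inequality in \eqref{weak} and Ky Fan's principle give $\vopt(Y)\le\sigma_1^2+\dots+\sigma_m^2$.

Conditions 1 and 3 follow from \eqref{opt}, since $\langle y_j,x_j\rangle^2=\|y_j\|^2$ exactly when $x_j$ is parallel to $y_j$. Conditions 4 and 5 follow from the maximum in \eqref{duality}, because $\Sigma_w$ has the same nonzero eigenvalues as $\diag(\sqrt w)\,G\,\diag(\sqrt w)$. Finally, tensor products of optimal weights and of optimal matrices $K$ give the two inequalities in \eqref{mult}. \qed

\subsection{Proof of Inequality \eqref{log2} and of Proposition \ref{pivots}}\label{pupper}

Let $v_0=\vmin(G)$, and fix weights $w$ with sum one. Theorem \ref{mss} and \eqref{min} give
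\[
k\,\kappa\,(d(\kappa)-k)\le v_0\qquad\text{for all integers }k\ge1\text{ and all }\kappa>0,
\]
the case $k\ge d(\kappa)$ being trivial. Put $\delta(u)=d(v_0/u^2)$ for $u>0$. The choice $k=\lceil u\rceil$ gives $\delta(u)\le k+u^2/k\le2u+1$. We also have $d(\kappa)\le m$ and $d(\kappa)\le\tr\Sigma_w/\kappa$, with $\tr\Sigma_w\le\max_jG_{jj}\le v_0$. Thus
\begin{equation}\label{three}
\delta(u)\le\min\{u^2,\ 2u+1,\ m\}.
\end{equation}
Now $\sqrt\lambda=\frac2\pi\int_0^\infty\frac{\lambda}{\lambda+r^2}\,dr$. Summing over the eigenvalues of $\Sigma_w$ and setting $r=\sqrt{v_0}/u$, we obtain
\begin{align*}
\tr\Sigma_w^{1/2}&=\frac{2\sqrt{v_0}}\pi\int_0^\infty\frac{\delta(u)}{u^2}\,du\\
&\le\frac{2\sqrt{v_0}}\pi\Big(1+\int_1^m\frac{2u+1}{u^2}\,du+1\Big)
\le\frac{2\sqrt{v_0}}\pi\,(2\ln m+3).
\end{align*}
Squaring and maximizing over $w$ proves \eqref{log2}.

We turn to Proposition \ref{pivots}. By \eqref{three} we have $\delta(u)\le3u$, so
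\[
\ln\det\big(I+u^2\Sigma_w/v_0\big)=\int_0^u\frac{2\delta(t)}{t}\,dt\le6u .
\]
Let $S$ consist of the first $k$ selected components, so that $\det G_S\ge r_k^{2k}$. Take $w$ uniform on $S$ and $u=k/3$. Then $(kr_k^2/(9v_0))^k\le e^{2k}$. This gives the lower bound, because $9e^2<67$.

For the upper bound, every $y_j$ is within distance $r_k$ of the span of the first $k-1$ selected components. For any weights with sum one, the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $\Sigma_w$ therefore satisfy $\sum_{i\ge k}\lambda_i\le r_k^2$. Hence $\lambda_{2k}\le\lambda_{2k-1}\le r_k^2/k$, and $\tr\Sigma_w^{1/2}\le2\sum_kr_k/\sqrt k$. We conclude by \eqref{duality} and Lemma \ref{sandwich}. \qed

\subsection{Proof of Property \eqref{sharp}}\label{plower}

Fix $0<\varepsilon<1/2$. Let $q=\lceil\ln^3m\rceil$, and let $G$ be as in fact (a). Each event below has probability tending to one as $m\to\infty$. Since $1/G_{jj}$ has the law $\chi^2_{q+1}$, a Chernoff bound and a union bound give
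\begin{equation}\label{diagonal}
\max_jG_{jj}\le2/q .
\end{equation}

\paragraph{The optimal projected variance is large.}
The $q$-th moment of $\chi^2_\nu$ is $\nu(\nu+2)\cdots(\nu+2q-2)\le(\nu+2q)^q$. For a given $S$ of size $k$, fact (a) and Markov's inequality show that the bound
\[
\det G_S\ge e^{-\varepsilon k}\prod_{j=1}^k(j+3q)^{-1}\ge\frac{e^{-\varepsilon k}}{k!\,(k+3q)^{3q}}
\]
fails with probability at most $e^{-\varepsilon kq}$. Since $\sum_{k\ge1}m^ke^{-\varepsilon kq}\to0$, we may assume that it holds for all $S$.

Let $q^2\le r\le m/q$ and $k=\lfloor r\rfloor$. Keeping only the minors of size $k$, and using $\binom mk\ge(m-k)^k/k!$, we get
\[
\det\Big(I+\frac{r^2}mG\Big)\ge\frac{(1-k/m)^k\,r^{2k}\,e^{-\varepsilon k}}{(k!)^2\,(k+3q)^{3q}}\ge e^{(2-\varepsilon-o(1))r},
\]
uniformly in $r$, by Stirling's formula. Now $\int_0^\infty\ln(1+r^2\lambda)\,r^{-2}dr=\pi\sqrt\lambda$. Uniform weights in \eqref{duality} therefore give
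\begin{equation}\label{big}
\vopt(G)^{1/2}\ge\frac1\pi\int_{q^2}^{m/q}\ln\det\Big(I+\frac{r^2}mG\Big)\frac{dr}{r^2}\ge\frac{2-\varepsilon-o(1)}\pi\,\ln m .
\end{equation}

\paragraph{The minimal variance is bounded.}
By \eqref{diagonal}, the sets $S$ with fewer than $\ln^2m$ elements give $\tr D=o(1)$ in \eqref{min}. Consider a set $S$ of size $k\ge\ln^2m$.

We first show that $G_S$ has many small eigenvalues. By fact (a), $(G_S)^{-1}$ has the law of $\Xi\Xi^T$ plus a positive semidefinite matrix, with $\Xi$ as in fact (b). Let $s_i(\Xi)$ denote the singular values, and set
\[
F(\Xi)=\sum_{i=1}^k\min\Big\{1,\ \big(s_i(\Xi)/\sqrt k-2+\varepsilon\big)_+\Big\}.
\]
The vector of singular values is a $1$-Lipschitz function of $\Xi$, so $F$ is $1$-Lipschitz. By fact (b) there is $\rho=\rho(\varepsilon)\in(0,1/2)$ such that $\E F\ge2\rho k$ for large $k$. By fact (c), $F\ge\rho k$ except with probability $e^{-\rho^2k^2/2}$. When $F\ge\rho k$, the $\ell=\lceil\rho k\rceil$ smallest eigenvalues of $G_S$ are at most $1/((2-\varepsilon)^2k)$.

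Let $P$ be the projector on the corresponding eigenvectors. The law of $G_S$ is rotation invariant, so $P$ has the law of $OP_0O^T$, where $P_0$ is a fixed projector of rank $\ell$ and $O$ is uniform in $SO(k)$. Let $J\subset S$ have size $b=\lceil\ln^{3/2}m\rceil$, and let $P_J$ be its coordinate projector. The sum
\[
\sum_{j\in J}P_{jj}=\|P_JOP_0\|_F^2
\]
has mean $b\ell/k$, and is a $2\sqrt b$-Lipschitz function of $O$. By fact (c) it is at least $(1-\varepsilon)b\ell/k$, except with probability $e^{-(k-2)\varepsilon^2\rho^2b/96}$.

There are at most $(2m)^k$ pairs $(S,J)$ for each $k$, and both $k/\ln m$ and $b/\ln m$ tend to infinity. So we may assume that the two estimates hold for all $k\ge\ln^2m$ and all $S,J$. In particular, each $S$ contains fewer than $b$ \emph{exceptional} indices, meaning indices with $P_{jj}<(1-\varepsilon)\ell/k$.

Let now $D$ be diagonal with $0\preceq D\preceq G_S$. The exceptional indices contribute at most $2b/q=o(1)$ to $\tr D$, by \eqref{diagonal}. For the others,
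\[
(1-\varepsilon)\frac\ell k\sum_{j\text{ not exceptional}}D_{jj}\le\tr PD\le\tr PG_S\le\frac{\ell}{(2-\varepsilon)^2k}.
\]
Hence $\vmin(G)\le(1-\varepsilon)^{-1}(2-\varepsilon)^{-2}+o(1)$. Together with \eqref{big}, this gives
\[
\frac{\vopt(G)}{\vmin(G)}\ge\Big(\frac{(1-\varepsilon)(2-\varepsilon)^4}{\pi^2}-o(1)\Big)\ln^2m .
\]
Since $\varepsilon$ is arbitrary, \eqref{sharp} follows from this and \eqref{log2}. \qed

\subsection{Proof of Theorem \ref{price}}\label{pprice}

We may assume that $\alpha\ge0$. By Conditions 1 and 7, each share is at most $G_{jj}$, so that $v(G)\le\tr G\le m\,\vopt(G)$. Suppose that the conclusion fails. By Lemma \ref{dual} there is then a constant $C$ such that
\begin{equation}\label{hyp}
v(G)\le C\,m^\alpha\,\vopt(G)
\end{equation}
for all $m$ and all $G$ of size $m$ with constant diagonal. We derive a contradiction.

Averaging $v$ and the shares over all orderings of the components preserves \eqref{hyp} and Conditions 1, 4 and 7. Indeed, a uniform ordering of a set induces a uniform ordering of each subset. So we may assume that $v$ and the shares do not depend on the numbering of the components.

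\paragraph{Parameters.}
We choose in turn:
\begin{itemize}
\item[-] a positive integer $h$ such that $\gamma:=\alpha+1/h<1/2$;
\item[-] a number $\beta$ such that $1/(1-\gamma)<\beta<2$;
\item[-] a number $a>0$ such that $a\,(\beta(1-\gamma)-1)\ge2$;
\item[-] a positive integer $L$ such that $a\beta^L\le2^L$ and $2^L(1-2\gamma)\ge2$.
\end{itemize}
These are fixed from now on. For an integer $s\ge2$ we set
\[
d_l=s^{2^{l-1}}\ \ (1\le l\le L+1),\qquad N=d_{L+1},\qquad n_0=1,\qquad n_l=\lceil s^{a\beta^l}\rceil\ \ (1\le l\le L).
\]
Then $n_l\le N$, and
\begin{equation}\label{dims}
d_l=s\,d_1\cdots d_{l-1}\qquad(1\le l\le L+1).
\end{equation}

We shall use families $B$ of unit vectors which may be linearly dependent. We always evaluate them at their Gram matrix plus $N^{-2}I$. This amounts to giving each member its own extra coordinate, of size $1/N$. We write $v(B)$ for the resulting value, and $\xi(y,B)$ for the share of the member $y$. Conditions 4 and 7 remain valid for these quantities, and both are unchanged when an orthogonal map is applied to the whole family.

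\paragraph{Random components.}
Let $E_1,\dots,E_L$ be mutually orthogonal spaces of dimensions $d_1,\dots,d_L$. Let $e_1,\dots,e_N$ be orthonormal vectors orthogonal to all of them, and let $e$ be one of the $e_i$. Draw independent vectors $t_ke+\theta_k$, with $\theta_k\in E_k$, uniformly on the unit spheres of $\R e\oplus E_k$. Put $\pi_0=1$ and $\pi_k=t_1\cdots t_k$. A \emph{vector of level $l$ over $e$} is a random vector with the law of
\[
\pi_l\,e+\sum_{k=1}^l\pi_{k-1}\theta_k .
\]
It has unit norm, and the vector of level $0$ is $e$ itself. One passes from level $l-1$ to level $l$ by replacing $e$ with a uniform unit vector of $\R e\oplus E_l$. In particular, the law of level $l$ is invariant under the orthogonal group of $\R e\oplus E_l$, acting as the identity on the orthogonal complement.

\paragraph{One level explains little variance.}
Let $B$ be a family of $\nu\le N^2$ vectors of level $l$. Assume either that they are all over the same $e_i$, or that $l=L$. We claim that
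\begin{equation}\label{level}
\E\,v(B)\le C'\,s\,\nu^{\gamma},
\end{equation}
where $C'$ does not depend on $s$ or $\nu$.

The first coordinate of a uniform unit vector in dimension $d_k+1$ satisfies
\[
\E\,t_k^{2h}=\frac{1\cdot3\cdots(2h-1)}{(d_k+1)(d_k+3)\cdots(d_k+2h-1)}\le\Big(\frac{2h}{d_k}\Big)^h .
\]
Bounding a maximum by a sum of $h$-th powers, and using \eqref{dims}, we obtain for $1\le k\le l+1$
\begin{equation}\label{maxpi}
d_k\ \E\max_B\pi_{k-1}^2\le d_k\,\nu^{1/h}\,\frac{(2h)^{k-1}}{d_1\cdots d_{k-1}}\le(2h)^L\,s\,\nu^{1/h}.
\end{equation}

Next, suppose that some components lie in an orthogonal sum of $b$ subspaces $F_k$, and that their projections on $F_k$ have norm at most $T_k$. By the Cauchy--Schwarz inequality, the matrix $K=b\bigoplus_kT_k^2I_{F_k}$ dominates every $y_jy_j^T$. So \eqref{weak} gives
\[
\vopt\le b\sum_kT_k^2\dim F_k .
\]
We apply this to $B$, with $b\le L+2$ subspaces:
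\begin{itemize}
\item[-] For $E_k$ with $k\le l$, the expectation of $T_k^2\dim E_k$ is bounded by \eqref{maxpi}.
\item[-] The span of the vectors $e_i$ that occur contributes at most $1$ if there is only one of them. Otherwise $l=L$, its dimension is at most $d_{L+1}$, and \eqref{maxpi} applies with $k=L+1$.
\item[-] The extra coordinates contribute $\nu/N^2\le1$.
\end{itemize}
Thus $\E\,\vopt(B)\le(L+2)^2(2h)^Ls\,\nu^{1/h}$, and \eqref{level} follows from \eqref{hyp}.

\paragraph{Each level reduces the shares of the previous one.}
For $1\le i\le N$ and $0\le l\le L$, let $B^i_l$ consist of $n_l$ vectors of level $l$ over $e_i$. All vectors are drawn independently.

Fix $l\ge1$ and a member $y$ of $B^i_{l-1}$. Let $O$ be an independent uniform orthogonal map of $\R e_i\oplus E_l$, extended by the identity. Then $Oy$ is a vector of level $l$. Conditionally on $O$ and $y$, the family $OB^i_l$ has the law of $B^i_l$. Hence $\{Oy\}\cup OB^i_l$ consists of $n_l+1$ independent vectors of level $l$, and these all have the same expected share. Shares are invariant under $O$, so \eqref{level} gives
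\[
\E\,\xi\big(y,\{y\}\cup B^i_l\big)\le\frac{C's\,(n_l+1)^\gamma}{n_l+1}\le C'\,s^{1-a\beta^l(1-\gamma)} .
\]
There are $n_{l-1}\le2s^{a\beta^{l-1}}$ such members $y$. By the choice of $a$,
\begin{equation}\label{shares}
\E\sum_{y\in B^i_{l-1}}\xi\big(y,\{y\}\cup B^i_l\big)\le2C'\,s^{1-a\beta^{l-1}(\beta(1-\gamma)-1)}\le\frac{2C'}s .
\end{equation}

\paragraph{The contradiction.}
Let $\mathcal B$ be the union of all the families $B^i_l$, and let $\mathcal B_L=\bigcup_iB^i_L$. The family $\mathcal B$ contains the orthonormal vectors $e_1,\dots,e_N$. So $v(\mathcal B)\ge N$, by Conditions 1 and 4.

On the other hand, $v(\mathcal B)$ is the sum of the shares in $\mathcal B$. By Condition 7, each share can only increase when we pass to a subfamily. Hence
\[
v(\mathcal B)\le v(\mathcal B_L)+\sum_{i=1}^N\sum_{l=1}^L\ \sum_{y\in B^i_{l-1}}\xi\big(y,\{y\}\cup B^i_l\big).
\]
The family $\mathcal B_L$ has $Nn_L\le N^2$ members. By \eqref{level} and the choice of $L$,
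\[
\E\,v(\mathcal B_L)\le C's\,N^{2\gamma}=C'N\,s^{1-2^L(1-2\gamma)}\le C'N/s .
\]
Taking expectations and using \eqref{shares}, we arrive at
\[
N\le(2L+1)\,C'N/s ,
\]
which is false for large $s$. \qed

\end{document}
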